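# Joint INDSCAL Decomposition by ADMM: Convergence Without a Large Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study TenSOFO, the alternating direction method of multipliers (ADMM) proposed by Le et al. for joint INDSCAL decomposition in blind source separation. Its convergence theorem asserts convergence to a stationary point whenever the penalty exceeds one. We give a counterexample for every penalty and prove three replacements, with a fixed penalty and exactly solved subproblems.

First, consider $M\ge3$ sensors, $R\le M(M+1)/2$ sources and at least $MR$ slices per tensor. For almost all data, every penalty and every start, the iterates converge to a stationary point if and only if the two source-statistics factors stay bounded.

Second, consider data within a small distance $\delta$ of a stably identifiable model. From a nearby start, the iterates converge linearly to a global minimizer whenever the penalty exceeds a constant times $\delta$. If the fourth-order tensor alone is stably identifiable and the penalty is also small, the starting columns need only avoid near-orthogonality to the true ones.

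Third, under this stronger identifiability condition, a penalty of order at least $\delta$ is necessary for almost every noise direction.

**Keywords:** Blind source separation, INDSCAL decomposition, ADMM, scale invariance, linear convergence.

## 1. Introduction

Consider the instantaneous blind source separation (BSS) model $x[t]=As[t]$ with $M$ sensors and $R$ independent sources. Stacking $N_1$ covariance matrices and $N_2$ matricized quadricovariances of $x[t]$ gives two tensors that share the mixing matrix:
$$
\mathcal R=[\![A,A,\Sigma]\!],\qquad \mathcal C=[\![A_{\odot2},A_{\odot2},K]\!],\qquad A_{\odot2}=A\odot A. \tag{1}
$$
The factors $\Sigma$ and $K$ contain the second- and fourth-order statistics of the sources. Le, Abed-Meraim, Ravier, Buttelli and Holobar [1] fit (1) by an ADMM called TenSOFO. Their main convergence result [1, Theorem 1] asserts that, for bounded data and a penalty $\rho>1$, the iterates converge to a stationary point of the augmented Lagrangian. In this paper, we ask which penalties actually give convergence, and when the limit is a best fit.

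### 1.1. Related Works

For convex problems with a saddle point, ADMM works with any penalty [2]. Most nonconvex analyses instead make the augmented Lagrangian, or a related function, decrease. This requires a sufficiently large penalty, both for linear constraints [3–5] and for nonlinear ones [6–8]. The recent fixed-parameter analysis [9] also has a penalty threshold. Li, Zhu and Li [10] prove that a Bregman ADMM avoids strict saddles, with convergence assumed separately. In TenSOFO the objective has no global Lipschitz gradient, and its local curvature does not decrease with the noise.

The closest work without a large penalty is due to Evens, Pas, Latafat and Patrinos [11]. Under a Minty condition, they prove that cluster points of Douglas–Rachford splitting are solutions. Their result on convergence of the whole sequence requires all solutions to be Minty solutions. Our Lemma 2 is a columnwise equality version of their mechanism, with the origin as the Minty point. A similar identity, with growing norms, is known for gradient descent on scale-invariant losses [12].

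For statistical problems, Barber and Sidky [13] obtain convergence of averaged iterates up to an error floor under restricted strong convexity. For rigid registration, Singh and Chaudhury [14] prove local convergence to the optimum at low noise and explain oscillations at high noise and small penalty. Further local results appear in [15]. Our proofs also borrow the combination of a dual gap with an error bound from Hong and Luo [16], and generic finiteness arguments of the kind used in [17, 18].

### 1.2. Main Contributions

We first show that scale invariance gives an exact energy identity for TenSOFO. For all data and every $\rho>0$, it bounds three of the five variables and gives a stationarity estimate that does not depend on the data. For almost all data in the dimensions stated in the abstract, we deduce a necessary and sufficient condition for convergence of the whole sequence (Theorem 1). No descent of the Lagrangian is used.

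Next, for data near a stably identifiable model, we strengthen stationarity to global optimality with a linear rate (Theorem 2). Boundedness is then a conclusion rather than an assumption. The penalty only has to dominate the noise level, and Theorem 3 shows that this order cannot be lowered in general.

Finally, we show that [1, Theorem 1] is false as stated (Proposition 2), so some additional hypothesis is unavoidable.

All results concern Algorithm 1 of [1] with a fixed penalty. We make no claim about truncated inner loops, the adaptive penalty rule of [1], or the cost of solving the subproblems.

### 1.3. Paper Organization

Section 2 recalls the algorithm and the required facts on identifiability. Section 3 treats general data, and Section 4 treats noisy BSS data. Section 5 presents the counterexample, and Section 6 concludes. The three theorems are proved in the appendices.

## 2. Preliminaries

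### 2.1. Notations and Operations

Columns of $A,B,\dots$ are written $a_r,b_r,\dots$. Norms are Euclidean or Frobenius, $\odot$ is the Khatri–Rao product, and $(\cdot)^\#$ is the pseudo-inverse. We write $[\![X,X,\Gamma]\!]=\sum_r x_r\circ x_r\circ\gamma_r$. A tensor $\mathcal X$ has frontal slices $\mathcal X_n$ and mode-3 unfolding $[\mathcal X]_{(3)}$.

We identify $\mathbb R^{M^2}$ with the $M\times M$ matrices and denote the symmetric ones by $\mathbb S$. For matrices with $R$ columns, put
$$
\operatorname{dist}(X',X)^2=\min_\pi\sum_r\sin^2\angle(x'_r,x_{\pi(r)}),
$$
where $\pi$ runs over permutations and the sine is $1$ for a zero column.

### 2.2. The TenSOFO Algorithm

The data are $\mathcal R\in\mathbb R^{M\times M\times N_1}$ and $\mathcal C\in\mathbb R^{M^2\times M^2\times N_2}$. Put $f(B,K)=\|\mathcal C-[\![B,B,K]\!]\|^2$ and $g(A,\Sigma)=\|\mathcal R-[\![A,A,\Sigma]\!]\|^2$. The problem is
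$$
\min\ f(B,K)+g(A,\Sigma)\quad\text{subject to}\quad B=A_{\odot2}. \tag{2}
$$
With $Y=A_{\odot2}$, its augmented Lagrangian is
$$
\mathcal L_0=f+g+\rho\langle U,B-Y\rangle+\tfrac\rho2\|B-Y\|^2 .
$$
Starting from any $A^{(0)}$ and $U^{(0)}=0$, TenSOFO iterates
$$
(B^{(l)},K^{(l)})\in\operatorname{argmin}\ f(B,K)+\tfrac\rho2\|B-Y^{(l-1)}+U^{(l-1)}\|^2, \tag{3a}
$$
$$
(A^{(l)},\Sigma^{(l)})\in\operatorname{argmin}\ g(A,\Sigma)+\tfrac\rho2\|B^{(l)}-A_{\odot2}+U^{(l-1)}\|^2, \tag{3b}
$$
$$
U^{(l)}=U^{(l-1)}+B^{(l)}-Y^{(l)}. \tag{3c}
$$
An infinite sequence satisfying (3) is an *exact run*. If (3a) and (3b) only return stationary points of their objectives, we call it a *run*. The sign of each $a_r^{(l)}$ is immaterial, and we choose it so that $\langle a_r^{(l)},a_r^{(l-1)}\rangle\ge0$. We write
$$
W^{(l)}=Y^{(l)}+U^{(l)},\qquad E^{(l)}=B^{(l+1)}-Y^{(l)},\qquad Z^{(l)}=(B^{(l+1)},K^{(l+1)},A^{(l)},\Sigma^{(l)},U^{(l)}).
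$$
Cluster points of a run are those of $Z^{(l)}$, $l\ge1$.

Eliminating the linear factors gives
$$
F(B)=\min_K f(B,K),\qquad G(Y)=\min_\Sigma\|[\mathcal R]_{(3)}-\Sigma Y^\top\|^2 .
$$
Both functions are invariant under nonzero column scalings. Problem (2) amounts to minimizing $F+G$ on $\mathcal V=\{A_{\odot2}:A\in\mathbb R^{M\times R}\}$.

### 2.3. Identifiability

Suppose that $A$ has no zero column. Rescaling its columns to unit norm, with compensation in $\Sigma$ and $K$, gives a *normalized* triple. We call $(A,\Sigma,K)$ *locally identifiable* if its normalization is isolated among the normalized triples that produce the same tensors (1). This forces $A_{\odot2}$ to have full column rank, since otherwise $\Sigma$ could be perturbed.

We use the following stable form of the classical uniqueness theorem of Jennrich and Harshman. The proof follows the eigenvector method of [19].

**Lemma 1.** *Let $X$ have full column rank, and let the columns of $\Gamma$ be nonzero and pairwise non-collinear. There is $\alpha>0$ such that, for all $X',\Gamma'$ of the same sizes,*
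$$
\|[\![X',X',\Gamma']\!]-[\![X,X,\Gamma]\!]\|^2\ge\alpha\operatorname{dist}(X',X)^2 .
$$

*Proof.* Since the distance is bounded, it suffices to consider tensors $\mathcal T$ near $[\![X,X,\Gamma]\!]$. Choose $v,v'$ such that all $\langle\gamma_r,v\rangle$ are nonzero and the ratios $\langle\gamma_r,v'\rangle/\langle\gamma_r,v\rangle$ are distinct. Put $L=X^\#$ and $\mathcal T(v)=\sum_nv_n\mathcal T_n$.

The matrix $(L\mathcal T(v)L^\top)^{-1}L\mathcal T(v')L^\top$ is close to a diagonal matrix with distinct entries. Its eigenvectors $\xi_r$ can therefore be chosen smooth in $\mathcal T$. The vectors $\mathcal T(v)L^\top\xi_r$ are also smooth, and at $[\![X,X,\Gamma]\!]$ they are nonzero multiples of the $x_r$.

If $\mathcal T=[\![X',X',\Gamma']\!]$, then $LX'$ is invertible, and the $\xi_r$ are the columns of $(LX')^{-\top}$ up to order and scale. Hence the vectors $\mathcal T(v)L^\top\xi_r$ are the columns of $X'$ up to order and scale. Their Lipschitz dependence on $\mathcal T$ proves the claim. □

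## 3. General Data: Convergence for an Arbitrary Penalty

In this section, we derive the energy identity and use it to study the whole sequence of iterates.

### 3.1. Link between Scale Invariance and ADMM

**Lemma 2 (Energy identity).** *For every run, every $r$ and every $l\ge0$,*
$$
\langle y_r^{(l)},u_r^{(l)}\rangle=0,\qquad W^{(l+1)}=W^{(l)}+E^{(l)},\qquad\langle w_r^{(l+1)},e_r^{(l)}\rangle=0. \tag{4}
$$
*Consequently,*
$$
\|a_r^{(l)}\|^4+\|u_r^{(l)}\|^2+\sum_{j<l}\|e_r^{(j)}\|^2=\|a_r^{(0)}\|^4. \tag{5}
$$

*Proof.* The function $g$ is constant along $(\sqrt t\,a_r,\sigma_r/t)$. Differentiating the objective of (3b) along this curve at $t=1$ gives the first relation for $l\ge1$. It is trivial for $l=0$. The second relation follows from $W^{(l+1)}=B^{(l+1)}+U^{(l)}$.

Similarly, $f$ is constant along $(tb_r,k_r/t^2)$, so $\langle b_r^{(l+1)},e_r^{(l)}+u_r^{(l)}\rangle=0$. Therefore
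$$
\langle w_r^{(l+1)},e_r^{(l)}\rangle=\langle b_r^{(l+1)},e_r^{(l)}+u_r^{(l)}\rangle-\langle y_r^{(l)},u_r^{(l)}\rangle=0 .
$$
It follows that $\|w_r^{(l)}\|^2=\|w_r^{(l+1)}\|^2+\|e_r^{(l)}\|^2$. Summing and using $\|w_r\|^2=\|a_r\|^4+\|u_r\|^2$ gives (5). □

### 3.2. Convergence Analysis

**Theorem 1.** *The following statements hold for every $\rho>0$ and every $A^{(0)}$. The exceptional sets in (b) and (c) depend only on the dimensions.*

*(a) For all data and every run, $A^{(l)},B^{(l)},U^{(l)}$ are bounded and*
$$
\sum_{l\ge1}\|\nabla\mathcal L_0(Z^{(l)})\|^2\le\rho^2\sum_r\big(1+4\|a_r^{(0)}\|^2\big)\|a_r^{(0)}\|^4. \tag{6}
$$
*In particular, every cluster point is a stationary point of $\mathcal L_0$.*

*(b) Let $M\ge3$. For Lebesgue-almost all data, a run converges to a stationary point of $\mathcal L_0$ if $K^{(l)},\Sigma^{(l)}$ are bounded and all its cluster points are locally identifiable.*

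*(c) Let $M\ge3$, $R\le M(M+1)/2$ and $N_1,N_2\ge MR$. For Lebesgue-almost all data, an exact run converges to a stationary point of $\mathcal L_0$ if and only if $K^{(l)},\Sigma^{(l)}$ are bounded.*

*Proof.* See Appendix A. □

In (b) and (c), "almost all" refers to the full data space of Section 2.2, with no symmetry imposed. Part (c) includes the dimensions $M=5$, $N_1=N_2=100$, $R\in\{3,7\}$ of the experiments in [1, Section 5.1.1]. Exactly symmetric data form a null set. They are covered by part (a) and Theorem 2.

## 4. BSS Data: Convergence to a Global Minimizer

In this section, the data are perturbations of a fixed model. We prove linear convergence to a best fit and determine the order of the smallest admissible penalty.

### 4.1. Stable Identifiability

Let $(\mathcal R^\natural,\mathcal C^\natural)$ be generated by (1) from a normalized triple $(A^\natural,\Sigma^\natural,K^\natural)$. Assume that $Y^\natural=A^\natural_{\odot2}$ has full column rank. Put
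$$
\delta^2=\|\mathcal R-\mathcal R^\natural\|^2+\|\mathcal C-\mathcal C^\natural\|^2,\qquad d(B)=\operatorname{dist}(B,Y^\natural).
$$
Let $F^\natural,G^\natural$ denote $F,G$ for the noise-free data. We consider two conditions, each for some $\alpha>0$:

- **(J)** *Joint stability:* $F^\natural(Y)+G^\natural(Y)\ge\alpha\,d(Y)^2$ for all $Y\in\mathcal V$.
- **(S)** *Fourth-order stability:* $F^\natural(B)\ge\alpha\,d(B)^2$ for all $B$.

Clearly (S) implies (J).

**Proposition 1.** *Condition (S) holds if the columns of $K^\natural$ are nonzero and pairwise non-collinear. In particular, it holds for generic models with $R\le M(M+1)/2$ and $N_2\ge2$. Condition (J) also holds if $A^\natural$ has full column rank and the columns of the stacked matrix $[\Sigma^\natural;K^\natural]$ are nonzero and pairwise non-collinear.*

*Proof.* The first claim is Lemma 1 applied to $\mathcal C^\natural$. Generic $A_{\odot2}$ has full column rank when $R\le\dim\mathbb S$, which gives the second.

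For the last claim, append the matrices $\mathcal C_n\operatorname{vec}(I_M)$ to $\mathcal R$ as additional slices. This linear operation sends the pair (1) to $[\![A,A,[\Sigma;K\operatorname{diag}(\|a_r\|^2)]]\!]$. Apply Lemma 1 and use $d(A_{\odot2})^2\le2\operatorname{dist}(A,A^\natural)^2$. □

Thus (J) allows mixtures of colored Gaussian sources and white non-Gaussian sources that neither tensor identifies alone.

### 4.2. Convergence Analysis

For $s>0$, the substitution
$$
(B,K,A,\Sigma,U,\rho)\mapsto(B/s,\,s^2K,\,A/\sqrt s,\,s\Sigma,\,U/s,\,s^2\rho)
$$
maps exact runs to exact runs. We may therefore assume $\|a_r^{(0)}\|\le1$. For other initializations, the effective penalty is $\rho\max_r\|a_r^{(0)}\|^4$.

**Theorem 2.** *Assume (J) and fix $\omega\in(0,1]$. There are $c,C>0$, depending only on the model and $\omega$, with the following property. Let $\omega\le\|a_r^{(0)}\|^2\le1$ for all $r$, let*
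$$
\delta\le c\min(1,\rho), \tag{7}
$$
*and suppose that one of the following holds:*

*(a) $d(Y^{(0)})\le c\min(1,\sqrt\rho)$;*

*(b) condition (S) holds, $\rho\le c$, and $\langle a_r^{(0)},a_s^\natural\rangle^2\ge\omega$ for all $r,s$.*

*Then every subproblem encountered in (3) has a minimizer. Problem (2) has a global minimizer, unique up to scaling and permutation. Every exact run converges to such a minimizer and its multiplier, with*
$$
\|Z^{(l)}-Z^{(\infty)}\|\le C\big(1-c\min(\rho,1/\rho)\big)^l,\qquad d(Y^{(\infty)})\le C\delta. \tag{8}
$$

*Proof.* See Appendix B. □

Almost every $A^{(0)}$ with $\|a_r^{(0)}\|\le1$ satisfies the initialization requirement in (b) for some $\omega>0$. For noise-free data, (7) holds for every $\rho>0$.

### 4.3. Parameter Selection

The next theorem shows that (7) gives the correct order for the smallest penalty.

**Theorem 3.** *Assume (S) and $M\ge2$. There is a proper linear subspace $\mathbb E$ of the data space such that every unit vector $\mathcal N\notin\mathbb E$ admits $c'>0$ with the following property. If*
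$$
(\mathcal R,\mathcal C)=(\mathcal R^\natural,\mathcal C^\natural)+\delta\mathcal N,\qquad0<\delta\le c',\qquad\rho\le c'\delta,\qquad\max_r\|a_r^{(0)}\|\le1,
$$
*then every exact run satisfies $\|K^{(l+1)}\|+\|\Sigma^{(l)}\|\to\infty$. In particular, no convergent exact run exists.*

*Proof.* See Appendix C. □

Multiplying the data by $\gamma$ is equivalent to dividing $\rho$ by $\gamma^2$. For any prescribed penalty, a change of units can therefore prevent convergence at an arbitrarily high signal-to-noise ratio.

## 5. A Counterexample

Theorem 3 allows the iteration to stop because a subproblem has no minimizer. In the following example all subproblems are solvable. The data are the covariance and quadricovariance of a spherically symmetric Gaussian scale mixture.

**Proposition 2.** *Let $M=2$, $R=N_1=N_2=1$, $a^{(0)}=(1,0)^\top$, and, with Kronecker deltas,*
$$
\mathcal R=I_2,\qquad\mathcal C_{ij,km}=\gamma(\delta_{ij}\delta_{km}+\delta_{ik}\delta_{jm}+\delta_{im}\delta_{jk}).
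$$
*For every $\rho>0$ and all sufficiently large $\gamma$, an exact run exists. In every exact run, $K^{(l)},\Sigma^{(l)}\to\infty$, and the direction of $a^{(l)}$, $l\ge1$, alternates between the two coordinate axes.*

*Proof.* We measure angles in the plane of diagonal matrices from $I_2$, with $\operatorname{diag}(1,0)$ at $\pi/4$. Suppose that $w^{(l-1)}$ is diagonal, with squared norm $V_{l-1}\in(0,1]$. Suppose also that, after exchanging the coordinates if necessary, its angle is $\psi_{l-1}\in(0,\pi/4]$. Initially $V_0=1$ and $\psi_0=\pi/4$.

We have $G=1$ on $\mathcal V\setminus\{0\}$ and $G(0)=2$. Hence $y^{(l-1)}$ is the leading eigencomponent of $w^{(l-1)}$. The center $z=y^{(l-1)}-u^{(l-1)}$ of (3a) then has angle $\zeta=\pi/2-\psi_{l-1}$.

The unit direction $\hat b$ in (3a) maximizes
$$
\gamma^2\big((\operatorname{tr}\hat b)^2+2\|\operatorname{sym}\hat b\|^2\big)^2+\tfrac\rho2\langle\hat b,z\rangle^2,
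$$
and $b=\langle\hat b,z\rangle\hat b$, provided this is nonzero. A maximizer is diagonal. Indeed, normalizing a nonzero diagonal part strictly improves a non-diagonal $\hat b$, and a matrix with zero diagonal does worse than $I_2/\sqrt2$. Its angle $\beta_l\in(-\pi/2,\pi/2]$ therefore maximizes
$$
4\gamma^2(1+\cos^2\beta)^2+\tfrac\rho2V_{l-1}\cos^2(\zeta-\beta).
$$
Comparing $\beta$ with $-\beta$ and checking the derivative shows that $0<\beta_l<\zeta$. Thus $b\ne0$, and (3a) has a minimizer. Comparison with $\beta=0$ shows that $\beta_l\to0$ uniformly as $\gamma\to\infty$. With $\kappa=\rho/(64\gamma^2)$, stationarity reads
$$
(1+\cos^2\beta_l)\sin2\beta_l=4\kappa V_{l-1}\sin2(\zeta-\beta_l).
$$
For large $\gamma$, we obtain $\beta_l\le1.1\kappa V_{l-1}$ and $\beta_1\ge0.9\kappa$.

Now $w^{(l)}$ is the average of $w^{(l-1)}$ and the reflection $2b-z$. Its angle is $\psi_{l-1}+\beta_l-\pi/4$, and
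$$
V_l=V_{l-1}\cos^2(\pi/4-\beta_l)\le0.6V_{l-1}.
$$
These bounds give $\beta_3+\beta_5+\dots\le0.62\kappa<\beta_1$ and $\sum_l\beta_l<\pi/4$. By induction,
$$
\psi_1=\beta_1,\qquad\psi_{2j}=\tfrac\pi4-\psi_{2j-1}-\beta_{2j},\qquad\psi_{2j+1}=\psi_{2j-1}+\beta_{2j}-\beta_{2j+1},
$$
all these angles lie in $(0,\pi/4)$, and the coordinates are exchanged at every step $l\ge2$. The run is therefore infinite. Since $V_l\to0$, both $\Sigma^{(l)}=1/\|y^{(l)}\|$ and $K^{(l)}\ge2\gamma/\|b^{(l)}\|^2$ diverge. □

Two steps of the argument in [1] fail. Its descent lemma omits the dual update, which increases $\mathcal L_0$. Its boundedness proposition infers a bound on $K$ from a bound on the residual, which is invalid when $B\odot B$ approaches a rank-deficient matrix.

## 6. Conclusions

Scale invariance gives TenSOFO an energy that decreases for every penalty. For almost all data in the dimensions of Theorem 1(c), an exact run converges unless its source-statistics factors are unbounded. Near a stably identifiable model and from the starts in Theorem 2, a penalty dominating the noise gives linear convergence to a global minimizer. Under (S), this order is necessary for almost every noise direction. Corresponding guarantees for truncated inner loops remain open.

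## Appendix A. Proof of Theorem 1

The proof has three stages: (i) bounding the gradient; (ii) reducing the cluster set to one point for generic data; and (iii) verifying identifiability when there are many slices.

**Stage (i).** Boundedness follows from (5) and $B^{(l+1)}=Y^{(l)}+E^{(l)}$. At $Z^{(l)}$, the subproblem optimality conditions make the derivatives of $\mathcal L_0$ in $B,K,\Sigma$ vanish. They also give
$$
\nabla_U\mathcal L_0=\rho E^{(l)},\qquad\nabla_{a_r}\mathcal L_0=-\rho\big(e_r^{(l)}+(e_r^{(l)})^\top\big)a_r^{(l)},
$$
where $e_r^{(l)}$ is viewed as a matrix. Now (5) yields (6), which proves (a).

**Stage (ii).** We use standard dimension theory for semialgebraic sets [20]. We also use the following stratification theorem [21, 4.8]. The domain and image of a polynomial map have finite partitions into semialgebraic $C^2$ manifolds such that each piece of the domain is mapped submersively onto a piece of the image.

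**Lemma 3.** *Let $\Psi:\mathbb R^k\to\mathbb R^n$ be polynomial. For almost every $x$, the stationary points of $\|x-\Psi(\theta)\|^2$ have only finitely many images under $\Psi$.*

*Proof.* If $\theta$ is stationary, then $x-\Psi(\theta)$ is normal at $\Psi(\theta)$ to the piece of the image containing that point. The normal bundle of each piece is semialgebraic of dimension $n$. Its map $(x',\nu)\mapsto x'+\nu$ to $\mathbb R^n$ therefore has finite fibers almost everywhere. □

Let $\Psi$ be the model map (1). It takes values in the subspace of data whose slices are fully symmetric tensors of orders two and four. The stationary points of the fitting error thus depend only on the projection of the data onto this subspace.

Apply Lemma 3 in that subspace. An algebraic set has finitely many isolated points. So, for almost every projection, the set $\mathcal F$ of normalized, locally identifiable stationary triples is finite. Fix such a projection.

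Let $P_\wedge$ project $\mathbb R^{M^2}$ onto $\mathbb S^\perp$. Define a linear map $\Omega:\mathbb S\otimes\mathbb R^{N_2}\to\mathbb S^\perp$ by
$$
\Omega(y\otimes k)=P_\wedge\sum_nk_n(\mathcal C_n+\mathcal C_n^\top)y .
$$
It vanishes for fully symmetric slices, and every linear map between these spaces arises from some $\mathcal C$. Hence, with the projection fixed, $\Omega$ is an arbitrary linear map determined by the remaining part of the data.

Consider the finitely many vectors $y_r\otimes k_r$ arising from $\mathcal F$. Since $\dim\mathbb S^\perp\ge3$, almost every $\Omega$ sends the nonzero ones to nonzero vectors and independent pairs to independent pairs. The exceptional data form a semialgebraic set, which is null by Fubini's theorem. We discard it.

Now take a run as in (b). By (a), each cluster point has $B=Y$ and is a rescaling of a triple in $\mathcal F$. Its multiplier satisfies
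$$
\rho u_r=2\sum_nk_{nr}(\Xi_n+\Xi_n^\top)y_r,\qquad\Xi=\mathcal C-[\![Y,Y,K]\!]. \tag{A.1}
$$
If $y_r=t_r\hat y_r$ with $\|\hat y_r\|=1$, then $u_r=\hat u_r/t_r$, where $\hat u_r$ is the multiplier of the normalized triple. By (5),
$$
t_r^2+\|\hat u_r\|^2/t_r^2=\lim_l\|w_r^{(l)}\|^2 .
$$
This equation has at most two positive solutions, so the cluster set is finite. The bounded sequence $W^{(l)}$ has finitely many cluster points and steps $E^{(l)}\to0$. It therefore converges, say to $W$.

Let two cluster points be given, one of them marked with primes. Both satisfy $y_r+u_r=w_r$. Applying $P_\wedge$ to (A.1) gives
$$
\Omega(y_r\otimes k_r)=\tfrac\rho2P_\wedge w_r=\Omega(y'_r\otimes k'_r).
$$
There are two cases.

- If one of $k_r,k'_r$ vanishes, so does the other. Then (A.1) gives $u_r=u'_r=0$, and hence $y_r=y'_r$.
- Otherwise, the choice of $\Omega$ forces $y_r$ and $y'_r$ to be collinear. By (4), both are the orthogonal projection of $w_r$ onto the same line, so again $y_r=y'_r$.

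All cluster points thus have the same $Y$, $B$ and $U$. Since $Y$ has full column rank, the normal equations determine $K$ and $\Sigma$. The sign convention then gives convergence of $A^{(l)}$. This proves (b).

**Stage (iii).** Take a bounded exact run in the dimensions of (c). By continuity, each cluster point minimizes $g(A,\Sigma)+\frac\rho2\|A_{\odot2}-W\|^2$ for its own $W$.

Suppose that its $Y$ is rank deficient. Let $y_s$ be the first column lying in the span $S$ of the others. Since $R\le\dim\mathbb S$, we have $S\ne\mathbb S$. From a fixed finite list of vectors whose tensor squares span $\mathbb S$, take the first $v$ with $v\otimes v\notin S$. The projection of $(a_s+\tau v)^{\otimes2}$ onto $S^\perp$ is
$$
\tau P_{S^\perp}(a_s\otimes v+v\otimes a_s)+\tau^2P_{S^\perp}(v\otimes v).
$$
As $\tau\downarrow0$, its direction tends to a unit vector $\xi(A)$ that depends semialgebraically on $A$.

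Replace $a_s$ by $a_s+\tau v$ and refit $\Sigma$. This decreases $g$ by $\sum_n\langle\mathcal R_n,\xi(A)\rangle^2+o(1)$ and changes the penalty by $O(\tau)$. Minimality forces every $\mathcal R_n$ to be orthogonal to $\xi(A)$. The matrices $A$ with rank-deficient $A_{\odot2}$ form a set of dimension less than $MR$. The tensors $\mathcal R$ for which this can happen therefore have dimension less than $MR+N_1(M^2-1)\le N_1M^2$, and form a null set.

We may thus assume that $Y$ has full column rank, and we normalize the triple. If $Kx=0$ for a unit vector $x$, the normal equations show that every $\operatorname{vec}\mathcal C_n$ is orthogonal to the nonzero vector $((Y\odot Y)^\#)^\top x$. These vectors depend on $R(M-1)+R-1<N_2$ parameters. The same dimension count excludes this case for almost every $\mathcal C$.

Hence $Y$ and $K$ both have full column rank. By Lemma 1, the fitted fourth-order tensor determines the normalized $Y$ up to permutation, and then $K$ and $\Sigma$ are determined. Every cluster point is locally identifiable, so (b) gives convergence. Conversely, a convergent sequence is bounded. This proves (c). □

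## Appendix B. Proof of Theorem 2

The proof has three stages: (i) comparing nearby primal–dual states; (ii) constructing a Lyapunov function; and (iii) showing that the run enters, and stays in, the region where these estimates hold.

Put $m=\min(1,\rho)$ and $\bar m=\max(1,\rho)$, so that $m\bar m=\rho$. Constants $C$ and $O(\cdot)$ depend only on the model and $\omega$. We choose a large constant $C_0$ and then small constants $\varepsilon,\varepsilon_1,c$, in this order.

### Stage (i): Local estimates

Let $\Pi$ project the $r$-th column of a matrix onto $\mathbb Ry_r^\natural$, and put $\Pi^\perp=I-\Pi$. Fix $\bar Y=Y^\natural\operatorname{diag}(t_r)$ with $t_r\in[\omega/2,1]$, to be specified in stage (iii). Let $\mathbb B$ be the closed ball of radius $\varepsilon$ around $\bar Y$.

On $\mathbb B$ we have $F=\|p\|^2$ and $G=\|q\|^2$, where
$$
p(B)=\big(I-(B\odot B)(B\odot B)^\#\big)[\mathcal C]_{(3)}^\top,\qquad q(Y)=(I-YY^\#)[\mathcal R]_{(3)}^\top .
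$$
These maps are linear in the data and smooth, with uniformly bounded first and second derivatives. Near $\bar Y$, the set $\mathcal V$ is a smooth manifold of uniformly bounded curvature. Also $F(\bar Y)+G(\bar Y)\le\delta^2$.

If $Y\in\mathcal V$ and $F(Y)+G(Y)\le\delta^2$, then (J) and the triangle inequality give $d(Y)\le2\delta/\sqrt\alpha$. After normalization and permutation, this sublevel set lies in a compact neighborhood of $Y^\natural$ on which $F+G$ is continuous. So a global minimizer exists, with value $\Phi^\star\le\delta^2$, and every global minimizer has $d\le C\delta$.

A *state* is a triple $(Y,U,B)$ with $Y\in\mathcal V\cap\mathbb B$ and $B\in\mathbb B$ such that, for $E=B-Y$,
$$
\nabla F(B)=-\rho(U+E),\qquad\rho U-\nabla G(Y)\perp T_Y\mathcal V, \tag{B.1}
$$
$$
\eta:=\|p(B)\|+\|q(Y)\|+\rho\|E\|\le\varepsilon m. \tag{B.2}
$$
The triples $(Y^{(l)},U^{(l)},B^{(l+1)})$, $l\ge1$, of an exact run satisfy (B.1) whenever $Y^{(l)},B^{(l+1)}\in\mathbb B$. For any state, $\rho\|U\|\le C\eta$, and hence $\|U\|\le C\varepsilon$.

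Write $\Delta$ for a primed quantity minus its unprimed counterpart. For a state and any $B'\in\mathbb B$, $Y'\in\mathcal V\cap\mathbb B$, Taylor expansion gives
$$
\Delta F+\rho\langle U+E,\Delta B\rangle=\|\Delta p\|^2+O(\varepsilon m)\|\Delta B\|^2, \tag{B.3}
$$
$$
\Delta G-\rho\langle U,\Delta Y\rangle=\|\Delta q\|^2+O(\varepsilon m)\|\Delta Y\|^2. \tag{B.4}
$$
Indeed, $\Delta F=\|\Delta p\|^2+2\langle p,\Delta p\rangle$, and the Taylor remainder of $p$ is multiplied by $\|p\|\le\eta$. The same applies to $G$. In (B.4) we also use that the normal component of $\Delta Y$ is $O(\|\Delta Y\|^2)$.

For two states, put
$$
\Phi=F(B)+G(Y)+\rho\langle U,E\rangle,\qquad D=\|\Delta p\|^2+\|\Delta q\|^2,\qquad Q=\|\Delta Y\|^2+\|\Delta B\|^2 .
$$
Adding (B.3) and (B.4) gives
$$
\Delta\Phi=D-\rho\langle E,\Delta B\rangle+\rho\langle\Delta U,E'\rangle+O(\varepsilon m)Q. \tag{B.5}
$$
Adding the same two relations to their versions with the states exchanged gives
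$$
-\rho\langle\Delta U+\Delta B,\Delta E\rangle=2D+O(\varepsilon m)Q. \tag{B.6}
$$

Let $J_p,J_q$ be the noise-free Jacobians at $\bar Y$. Expanding (J) to second order yields
$$
\|J_pH\|^2+\|J_qH\|^2\ge\alpha\|\Pi^\perp H\|^2\qquad(H\in T_{\bar Y}\mathcal V).
$$
The vector $\Delta Y$ is within $C\varepsilon\|\Delta Y\|$ of this tangent space. The Jacobians on $\mathbb B$ differ from $J_p,J_q$ by $O(\varepsilon)$. Since $\Delta B=\Delta Y+\Delta E$, we obtain
$$
\|\Pi^\perp\Delta Y\|^2\le C\big(D+\|\Delta E\|^2+\varepsilon^2\|\Delta Y\|^2\big). \tag{B.7}
$$

### Stage (ii): A Lyapunov function

Define
$$
\Theta=\Phi^\star-\Phi+C_0\rho\bar m\|E\|^2 .
$$
The Lagrangian value $\Phi$ enters with a negative sign, unlike in large-penalty analyses.

**Lemma 4 (Error bound).** *Consider a state with $\|Y-\bar Y\|\le\varepsilon/2$. Let $Y^\star$ be any global minimizer, permuted to match $Y^\natural$ and scaled so that $\Pi Y^\star=\Pi Y$. Then*
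$$
\|Y-Y^\star\|\le C\bar m\|E\|,\qquad\rho\bar m\|E\|^2\le\Theta\le C\bar m^2\|E\|^2,\qquad\eta\le C(\delta+\sqrt\Theta).
$$

*Proof.* The triple $(Y^\star,-\nabla F(Y^\star)/\rho,Y^\star)$ is a state. Take it as the primed state, so that $E'=0$ and $\Pi\Delta Y=0$. By (B.7),
$$
\|\Delta Y\|^2\le C(D+\|E\|^2).
$$
By (B.1), $\rho(\Delta U+\Delta B)=-\Delta\nabla F+\rho\Delta Y$. Hence (B.6) gives
$$
D\le C\bar m\|\Delta Y\|\|E\|+C\|E\|^2+C\varepsilon\|\Delta Y\|^2 .
$$
Together these inequalities yield $\|\Delta Y\|\le C\bar m\|E\|$. Thus $D\le CQ\le C\bar m^2\|E\|^2$.

Now (B.5) gives $|\Phi^\star-\Phi-D|\le C\rho\bar m\|E\|^2$. For large $C_0$, it follows that
$$
D+\rho\bar m\|E\|^2\le\Theta\le C\bar m^2\|E\|^2 .
$$
Finally, $\eta\le\sqrt2\,\delta+\sqrt{2D}+\rho\|E\|\le C(\delta+\sqrt\Theta)$. □

Applying Lemma 4 to a second global minimizer, for which $E=0$, proves uniqueness up to scaling and permutation.

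**Lemma 5 (Sufficient descent).** *Let $(Y,U,B)$ and $(Y',U',B')$ be consecutive triples generated by (3). If the first is a state and $Y',B'\in\mathbb B$, then*
$$
\|\Delta Y\|+\|\Delta B\|+\|\Delta U\|\le C\|E\|,\qquad\eta'\le\eta+C\sqrt{\rho\bar m}\,\|E\|. \tag{B.8}
$$
*If the second is also a state, then $\Theta-\Theta'\ge\frac\rho4\|E\|^2$.*

*Proof.* Compare the minimizer $Y'$ of (3b) with the competitor $Y$. By (B.4),
$$
\|\Delta q\|^2+\tfrac\rho4\|\Delta Y\|^2\le\rho\langle E,\Delta Y\rangle .
$$
We have $\Delta U=E-\Delta Y$, so the center of (3a) changes by $2\Delta Y-E$. Comparing $B'$ with $B$ and using (B.3) gives
$$
\|\Delta p\|^2+\tfrac\rho4\|\Delta B\|^2\le\rho\langle2\Delta Y-E,\Delta B\rangle .
$$
Hence $\|\Delta Y\|\le4\|E\|$, $\|\Delta B\|\le36\|E\|$ and $D\le C\rho\|E\|^2$. This proves (B.8).

Suppose now that both triples are states. The relations (4) imply
$$
\langle y'_r,\Delta y_r\rangle=\langle u_r,\Delta y_r\rangle-\langle u'_r,e_r\rangle .
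$$
Since $\|U\|,\|U'\|\le C\varepsilon$ and $Y'\in\mathbb B$, we get $\|\Pi\Delta Y\|\le C\varepsilon\|E\|$. This controls the scaling directions, along which the objective is flat. With (B.7), we obtain
$$
\|\Delta Y\|^2\le C(D+\|\Delta E\|^2)+C\varepsilon^2\|E\|^2. \tag{B.9}
$$
Substituting $\Delta U=E-\Delta Y$ and $\Delta B=\Delta Y+\Delta E$ into (B.5) and (B.6) gives
$$
\Delta\Phi=D+\rho\big(\|E\|^2-2\langle E,\Delta Y\rangle-\langle\Delta Y,\Delta E\rangle\big)+O(\varepsilon m)\|E\|^2,
$$
$$
\rho\|E\|^2-\rho\|E'\|^2=\rho\|\Delta E\|^2+4D+O(\varepsilon m)\|E\|^2 .
$$
Add $C_0\bar m$ times the second relation to the first. Young's inequality, $\bar m\ge\max(1,\rho)$ and $m\bar m=\rho$ yield
$$
\frac{\Theta-\Theta'}\rho\ge\Big(\frac12-CC_0\varepsilon\Big)\|E\|^2-\frac52\|\Delta Y\|^2-\frac12\|\Delta E\|^2+C_0\big(D+\|\Delta E\|^2\big).
$$
By (B.9), the right side is at least $\frac14\|E\|^2$ when $C_0$ is large and $\varepsilon$ is then small. □

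### Stage (iii): Initialization and induction

Both subproblems minimize $\varphi(X')+\frac\rho2\|X'-X\|^2$ for some center $X$, with $\varphi=F$, or with $\varphi=G$ on $\mathcal V$. Any $X'$ that does at least as well as $\bar Y$ satisfies
$$
\varphi(X')+\tfrac\rho2\|X'-X\|^2\le\delta^2+\tfrac\rho2\|X-\bar Y\|^2,\qquad\|X'-\bar Y\|\le2\|X-\bar Y\|+\delta\sqrt{2/\rho}. \tag{B.10}
$$
By (7), $\delta/\sqrt\rho\le c\sqrt m$. If $\|X-\bar Y\|\le\varepsilon/4$, all such points lie in $\mathbb B$, where $\varphi$ is continuous. A global minimizer therefore exists and satisfies (B.10).

*The first update in case (a).* Relabel the true columns to attain $d(Y^{(0)})$, and put $\bar Y=\Pi Y^{(0)}$. Then $t_r\in[\omega/2,1]$ and $\|Y^{(0)}-\bar Y\|\le c\sqrt m$. By (B.10), $\|B^{(1)}-\bar Y\|\le Cc\sqrt m$.

*The first update in case (b).* For each permutation $\pi$, let $\bar Y_\pi$ have columns $\langle y_r^{(0)},y^\natural_{\pi(r)}\rangle y^\natural_{\pi(r)}$. These coefficients lie in $[\omega,1]$. For any $B$, let $\tilde b_r$ be the projection of $y_r^{(0)}$ onto $\mathbb Rb_r$. If $\pi$ attains $d(B)$, then $\|\tilde B-\bar Y_\pi\|\le d(B)$.

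Suppose that $B$ does at least as well in (3a) as every $\bar Y_\pi$. Pythagoras' theorem gives
$$
F(B)+\tfrac\rho2\|B-\tilde B\|^2\le\delta^2+\rho\sqrt R\,d(B).
$$
By (S), $\alpha d(B)^2\le2F(B)+2\delta^2$. Hence $d(B)\le C\rho$ and $\|B-\tilde B\|\le C\sqrt\rho$. This sublevel set lies in small balls around the $\bar Y_\pi$, so a minimizer exists.

At a minimizer, optimality of the column scales gives $B^{(1)}=\tilde B$. Relabel the true columns and put $\bar Y=\bar Y_\pi$. Then $\|B^{(1)}-\bar Y\|\le C\rho\le C\sqrt{c\rho}$.

*The first state.* Recall that $W^{(1)}=B^{(1)}$. If $\rho\le1$, two applications of (B.10) give, in either case,
$$
\|Y^{(1)}-\bar Y\|+\|U^{(1)}\|+\|E^{(1)}\|\le C\sqrt{c\rho},\qquad F(B^{(2)})+G(Y^{(1)})\le Cc\rho^2 .
$$

If $\rho>1$, we are in case (a). By (B.10), the matrices $B^{(1)},Y^{(1)},B^{(2)}$ lie within $Cc$ of $\bar Y$. In that region $p,q,\nabla F,\nabla G$ are $O(c)$. Stationarity in (3a) gives $\|B^{(1)}-Y^{(0)}\|\le Cc/\rho$. Comparing $Y^{(1)}$ with $Y^{(0)}$ in (3b) gives
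$$
\tfrac\rho2\|U^{(1)}\|^2\le Cc^2/\rho+Cc\|U^{(1)}\|,
$$
so $\|U^{(1)}\|\le Cc/\rho$. Then (B.1) gives $\|E^{(1)}\|\le Cc/\rho$.

For every $\rho$, we conclude that $\eta^{(1)}\le C\sqrt c\,m$ and $\Theta^{(1)}\le Ccm^2$. For small $c$, the first triple is therefore a state, with
$$
\|Y^{(1)}-\bar Y\|,\ \|W^{(1)}-\bar Y\|\le\varepsilon_1,\qquad\Theta^{(1)}\le\varepsilon_1^2m^2 .
$$

*Induction.* Suppose that the first $l$ triples are states with $\|Y^{(j)}-\bar Y\|\le\varepsilon/2$. For $j<l$, Lemmas 4 and 5 give
$$
\Theta^{(j+1)}\le\Big(1-\frac{\rho}{C\bar m^2}\Big)\Theta^{(j)},\qquad\|E^{(j)}\|\le\frac Cm\Big(\sqrt{\Theta^{(j)}}-\sqrt{\Theta^{(j+1)}}\Big). \tag{B.11}
$$
Also $\|E^{(l)}\|\le\sqrt{\Theta^{(l)}}/m\le\varepsilon_1$. Summing the steps of $W$ yields $\|W^{(l+1)}-\bar Y\|\le C\varepsilon_1$.

By (B.10), both $Y^{(l+1)}$ and $B^{(l+2)}$ exist and lie within $C\varepsilon_1\le\varepsilon/2$ of $\bar Y$. By Lemma 4 and (B.8),
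$$
\eta^{(l+1)}\le C\big(\delta+\sqrt{\Theta^{(l)}}\big)\le C\varepsilon_1m\le\varepsilon m .
$$
The next triple is thus a state, which closes the induction.

Since $\rho/\bar m^2=\min(\rho,1/\rho)$, relations (B.8) and (B.11) give the rate (8) for $Y,B,U$. Near $\bar Y$, the factors $K,\Sigma$ and the sign-aligned $A$ are Lipschitz functions of $B$ and $Y$, so they converge at the same rate. Finally, $E^{(l)}\to0$, and Lemma 4 shows that the limit is a global minimizer. □

## Appendix C. Proof of Theorem 3

We use the notation of Appendix B with $\bar Y=Y^\natural$, and put $T=T_{Y^\natural}\mathcal V$. Expanding (S) gives $\|J_pH\|^2\ge\alpha\|\Pi^\perp H\|^2$ for all $H$. Scale invariance gives $J_p\Pi=0$. Hence $\ker J_p=\operatorname{range}\Pi\subset T$.

Let $n_p,n_q$ be the values of $p(Y^\natural),q(Y^\natural)$ when the data are $\mathcal N$. Define $\mathbb E$ as the linear space of those $\mathcal N$ for which some $H\in T$ satisfies
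$$
J_p^\top(J_pH+n_p)=0,\qquad J_q^\top(J_qH+n_q)\perp T. \tag{C.1}
$$

We first check that $\mathbb E$ is proper. Since $M\ge2$, there is $H_0\notin T$. Differentiating $(B\odot B)^\top p(B)=0$ for the noise-free data shows that $J_pH_0$ is a possible value of $n_p$. If $n_p=-J_pH_0$, the first equation in (C.1) forces $H-H_0\in\ker J_p\subset T$. This is impossible for $H\in T$.

Now fix a unit vector $\mathcal N$ for which the conclusion fails for every $c'$. By Theorem 1(a), there is a sequence of instances with $\delta\to0$ and $\rho/\delta\to0$, each having an exact run with a stationary cluster point.

At such a point $B=Y$, and $(B,K)$ minimizes (3a) with center $Y-U$. By Lemma 2, $\|Y-U\|^2\le R$. Comparison with $\tau Y^\natural$ as $\tau\to0$ gives $F(Y)\le\delta^2+\rho R/2$. By (S), $d(Y)\to0$. After permutation, the normalized matrix is therefore $\hat Y=Y^\natural+H$ with $H\to0$ and $\Pi H=O(\|H\|^2)$.

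Stationarity gives $\nabla F(Y)=-\rho U$. Scale invariance and (5) now imply
$$
\|\nabla_{b_r}F(\hat Y)\|=\rho\|y_r\|\|u_r\|\le\tfrac\rho2\big(\|y_r\|^2+\|u_r\|^2\big)\le\tfrac\rho2=o(\delta).
$$
Since $\hat Y$ is stationary for $F+G$ on $\mathcal V$, the tangential part of $\nabla G(\hat Y)$ is also $o(\delta)$. On the other hand,
$$
\nabla F(\hat Y)=2J_p^\top(J_pH+\delta n_p)+O(\|H\|^2+\delta^2),
$$
and the analogous expansion holds for $G$.

Because $\|J_p^\top J_pH\|\ge\alpha\|\Pi^\perp H\|$, we obtain $\|H\|=O(\delta)$. Along a subsequence, $H/\delta$ converges to an element of $T$. Dividing both expansions by $\delta$ shows that this element solves (C.1). Hence $\mathcal N\in\mathbb E$, which proves the theorem. □
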